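# A short proof of the equivalence of two quadratic forms for bang–bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a bang–bang trajectory with finitely many switchings in a control problem with twice continuously differentiable data. Osmolovskii and Maurer proved that, for every Lagrange multiplier, Osmolovskii's quadratic form coincides with the Hessian of the Lagrangian of a finite-dimensional problem whose unknowns are the switching times, the initial and final times and the initial state. We give a short proof of this theorem under the same hypotheses, including the correspondences between the multipliers and between the critical cones. We differentiate along a single line in the space of unknowns and sum one identity over the arcs of the trajectory. The switching terms and the endpoint terms of the form turn out to be values of the same boundary expression. No individual entry of the Hessian has to be computed.

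**Keywords:** bang–bang control, second order conditions, induced optimization problem, switching times, critical cones, equivalence of quadratic forms.

## 1. Introduction

Second order tests for a bang–bang control are stated in terms of one of two quadratic forms. The form $\Omega$ of Osmolovskii (1988), see also Milyutin and Osmolovskii (1998), acts on discontinuous solutions of the linearized state equation. The other form, used by Agrachev, Stefani and Zezza (2002), is the second variation of the finite-dimensional *induced problem*, in which the control values are frozen and the switching times are free. Osmolovskii and Maurer (2005, 2007), cited below as Part 1 and Part 2, proved that the two forms are equal; see also their monograph (2012). The proof in Part 2 derives differential equations for seven families of second order variations. It then computes eleven blocks of the Hessian and rearranges the result into ten groups of terms.

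We show that two derivatives in one scalar parameter are enough. Move all unknowns of the induced problem along a line, and continue each arc of the perturbed trajectory slightly beyond its ends. Every corner then lies on two smooth families of arcs. We differentiate this incidence relation twice, multiply by the adjoint function and add over the arcs. The second derivatives of the corners cancel, and what remains is $\Omega$. The only result about the perturbed trajectories that we quote is the smooth dependence of solutions of an ODE on their initial data.

The ingredients are classical. Differentiating along a one-parameter family with moving ends, and removing the second order variation by means of multipliers, is the usual method for the problem of Bolza (Bliss, 1946). Part 2 also uses the adjoint function in this way, separately for each block. Closest in technique is the work of Massa, Bruno, Luria and Pagani (2010, 2015) on constrained variational calculus, where a broken curve is deformed arc by arc subject to matching conditions at moving corners. Our contribution is to obtain the whole theorem of Osmolovskii and Maurer from these devices in one short calculation. To our knowledge it has not been proved in this way before.

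The second variation has also been computed by transporting vector fields along the reference flow (Agrachev, Stefani and Zezza, 2002), and switching times are often fixed by a change of time (Maurer, Büskens, Kim and Kaya, 2005). Agrachev and Motta (2026) combine both methods for piecewise regular extremals. These methods describe the second variation in other variables, so a further conversion is needed to reach $\Omega$. For instance, a change of time spreads the variations of the switching times over the arcs, and the resulting terms must be integrated back to the corners. Here we work in the variables of $\Omega$ from the start.

Section 2 contains the definitions. In Section 3 we differentiate the trajectory along a line. The first derivative gives the correspondence of the multipliers in Section 4 and of the critical cones in Section 5. In Section 6 the second derivative gives the equality of the forms, which is Theorem 8.2 of Part 2. We are concerned only with the equivalence of the two tests, and do not reprove that they are necessary or sufficient for optimality.

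## 2. Basic notations for the main and induced problems

### 2.1. The main problem

Let $x(t)\in\mathbb R^n$ and $p=(t_0,x(t_0),t_1,x(t_1))$, where $t_0$ and $t_1$ are free. The *main problem* is to minimize $J(p)$ subject to

$$
\begin{gathered}
\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad u\in U,\qquad (t,x)\in\mathcal Q,\\
F(p)\le 0,\qquad K(p)=0,\qquad p\in\mathcal P .
\end{gathered}
\tag{1}
$$

The set $U$ is a convex polyhedron, and $\mathcal P,\mathcal Q$ are open. We assume $J,F,K\in C^2(\mathcal P)$ and $a,B\in C^2(\mathcal Q)$.

Fix an admissible pair $(\hat x,\hat u)$ with endpoint vector $\hat p$, and times

$$
\hat t_0=\hat\tau_0<\hat\tau_1<\dots<\hat\tau_s<\hat\tau_{s+1}=\hat t_1,
$$

such that $\hat u$ equals a vertex $u^j$ of $U$ on the $j$-th *arc* $(\hat\tau_{j-1},\hat\tau_j)$, $j=1,\dots,s+1$. For a piecewise continuous function $w$ put

$$
w^{k\pm}=w(\hat\tau_k\pm0),\qquad [w]^k=w^{k+}-w^{k-},\qquad w^k_{\rm av}=\tfrac12\,(w^{k+}+w^{k-}).
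$$

Values at $\hat t_0$ and $\hat t_1$ are understood as limits from inside the interval.

Multipliers are row vectors. For $\mu=(\alpha_0,\alpha,\beta)$ let $l=\alpha_0J+\alpha F+\beta K$, and let $H=\psi f(t,x,u)$. Unless arguments are shown, the derivatives of $l$ are taken at $\hat p$, while $f$, $H$ and their derivatives are taken along $(t,\hat x(t),\hat u(t),\psi(t))$.

The set $\Lambda$ consists of all $\lambda=(\mu,\psi,\psi_0)$, with $\psi$ and $\psi_0$ absolutely continuous on $[\hat t_0,\hat t_1]$, such that

$$
\alpha_0\ge0,\qquad \alpha\ge0,\qquad \alpha_0+|\alpha|+|\beta|=1,\qquad \alpha F(\hat p)=0,
\tag{2}
$$

$$
\dot\psi=-H_x,\qquad \dot\psi_0=-H_t,\qquad H+\psi_0=0\quad\text{on each arc},
\tag{3}
$$

$$
\psi(\hat t_0)=-l_{x_0},\qquad \psi(\hat t_1)=l_{x_1},\qquad
\psi_0(\hat t_0)=-l_{t_0},\qquad \psi_0(\hat t_1)=l_{t_1}.
\tag{4}
$$

Let $\mathcal Z$ be the linear space of all $\bar z=(\bar t_0,\bar t_1,\bar\xi,\bar x)$, where $\bar t_0,\bar t_1\in\mathbb R$, $\bar\xi\in\mathbb R^s$, and the function $\bar x$ satisfies

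$$
\dot{\bar x}=f_x\bar x\quad\text{on each arc},\qquad [\bar x]^k=[\dot{\hat x}]^k\bar\xi_k,\quad k=1,\dots,s.
\tag{5}
$$

For $\bar z\in\mathcal Z$ put

$$
\tilde x_i=\bar x(\hat t_i)+\dot{\hat x}(\hat t_i)\bar t_i\quad(i=0,1),\qquad
\tilde p=(\bar t_0,\tilde x_0,\bar t_1,\tilde x_1).
\tag{6}
$$

With $I=\{i: F_i(\hat p)=0\}$, the *critical cone* of the main problem is

$$
\mathcal K=\{\bar z\in\mathcal Z:\ J'(\hat p)\tilde p\le0,\ \ F_i'(\hat p)\tilde p\le0\ (i\in I),\ \ K'(\hat p)\tilde p=0\}.
$$

The quadratic form of the main problem (see Part 2, formulas (151) and (155) and the proof of Theorem 8.2) is

$$
\begin{aligned}
\Omega(\lambda,\bar z)={}&\langle l_{pp}\tilde p,\tilde p\rangle+e_0-e_1
+\int_{\hat t_0}^{\hat t_1}\langle H_{xx}\bar x,\bar x\rangle\,dt\\
&+\sum_{k=1}^s\Big(D^k(H)\bar\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\bar\xi_k\Big),
\end{aligned}
\tag{7}
$$

where

$$
e_i=2\dot\psi(\hat t_i)\tilde x_i\bar t_i+\big(\dot\psi_0(\hat t_i)-\dot\psi(\hat t_i)\dot{\hat x}(\hat t_i)\big)\bar t_i^{\,2},\qquad i=0,1,
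\tag{8}
$$

and $D^k(H)=-[H_t]^k-[H_x]^k\dot{\hat x}^{k+}-\dot\psi^{k+}[H_\psi]^k$, as in Part 2, (94). Since $\dot\psi=-H_x$ and $H_\psi=\dot{\hat x}$, the last definition reads

$$
D^k(H)=H_x^{k-}\dot{\hat x}^{k+}-H_x^{k+}\dot{\hat x}^{k-}-[H_t]^k .
\tag{9}
$$

### 2.2. The induced problem

Let $\varphi^j(t;t',x')$ be the maximal solution of $\dot x=f(t,x,u^j)$, $x(t')=x'$. The right-hand side is of class $C^2$ on $\mathcal Q$. Hence $\varphi^j$ has an open domain and is of class $C^2$ jointly in $(t,t',x')$ (Hartman, 1964, Chapter V).

Let $\hat\zeta=(\hat t_0,\hat t_1,\hat x(\hat t_0),\hat\tau_1,\dots,\hat\tau_s)$. For $\zeta=(t_0,t_1,x_0,\tau)\in\mathbb R^{2+n+s}$ near $\hat\zeta$, put $\tau_0=t_0$, $\tau_{s+1}=t_1$ and

$$
X_0=x_0,\qquad X_j=\varphi^j(\tau_j;\tau_{j-1},X_{j-1}),\quad j=1,\dots,s+1.
\tag{10}
$$

Thus $X_k$ is the state at time $\tau_k$ of the trajectory that starts at $(t_0,x_0)$ and uses the control $u^j$ on $(\tau_{j-1},\tau_j)$. All $X_k$ are $C^2$ functions of $\zeta$, and so is $p(\zeta)=(t_0,x_0,t_1,X_{s+1})$.

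The *induced problem* and its Lagrangian are

$$
J(p(\zeta))\to\min,\qquad F(p(\zeta))\le0,\qquad K(p(\zeta))=0;\qquad\quad L(\mu,\zeta)=l(\mu,p(\zeta)).
$$

The set $\Lambda_0$ consists of all $\mu$ satisfying (2) and $L_\zeta(\mu,\hat\zeta)=0$. The critical cone $\mathcal K_0$ consists of all $\bar\zeta=(\bar t_0,\bar t_1,\bar x_0,\bar\tau)$ such that

$$
(J\circ p)'(\hat\zeta)\bar\zeta\le0,\qquad (F_i\circ p)'(\hat\zeta)\bar\zeta\le0\ \ (i\in I),\qquad (K\circ p)'(\hat\zeta)\bar\zeta=0 .
$$

The two problems are compared by the maps

$$
\pi_0\lambda=\mu,\qquad \pi_1\bar z=(\bar t_0,\bar t_1,\tilde x_0,-\bar\xi).
$$

The map $\pi_1:\mathcal Z\to\mathbb R^{2+n+s}$ is a linear bijection. Indeed, $\bar\zeta$ prescribes the initial value and the jumps of $\bar x$, and (5) then has exactly one solution. By superposition, this solution is

$$
\bar x(t)=V(t)\big(\bar x_0-\dot{\hat x}(\hat t_0)\bar t_0\big)+\sum_{k=1}^s y^k(t)\bar\tau_k .
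\tag{11}
$$

Here $\dot V=f_xV$ and $V(\hat t_0)$ is the identity matrix. The function $y^k$ vanishes before $\hat\tau_k$ and afterwards solves $\dot y^k=f_xy^k$, $y^k(\hat\tau_k+0)=-[\dot{\hat x}]^k$. Formula (11) is formula (137) of Part 2, and it will not be needed in the proofs. (At the end of Section 5 of Part 2, $\bar x(\hat t_0)$ is printed in place of $\tilde x_0$ in the description of $\pi_1$. Formula (31) there shows that $\tilde x_0$ is meant.)

## 3. First and second order derivatives of the trajectory along a line

Fix any $\bar\zeta\in\mathbb R^{2+n+s}$, and put $\bar\tau_0=\bar t_0$, $\bar\tau_{s+1}=\bar t_1$. On the line $\zeta=\hat\zeta+\varepsilon\bar\zeta$, the times $\tau_k(\varepsilon)=\hat\tau_k+\varepsilon\bar\tau_k$, the points $X_k(\varepsilon)$ and the vector $p$ are functions of $\varepsilon$. We write $X_k',X_k'',p',p''$ for their derivatives at $\varepsilon=0$.

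For $j=1,\dots,s+1$, the function

$$
x^j(t,\varepsilon)=\varphi^j\big(t;\tau_{j-1}(\varepsilon),X_{j-1}(\varepsilon)\big)
$$

is of class $C^2$ on a neighbourhood of $[\hat\tau_{j-1},\hat\tau_j]\times\{0\}$, and it equals $\hat x(t)$ on that segment. On the $j$-th arc define

$$
\bar x(t)=x^j_\varepsilon(t,0),\qquad v(t)=x^j_{\varepsilon\varepsilon}(t,0).
$$

**Proposition 3.1** *On each arc,*

$$
\dot{\bar x}=f_x\bar x,\qquad \dot v=f_xv+f_{xx}(\bar x,\bar x).
\tag{12}
$$

*For $k=0,\dots,s+1$, and on each side of $\hat\tau_k$ on which there is an arc,*

$$
X_k'=\bar x^{k\pm}+\dot{\hat x}^{k\pm}\bar\tau_k,
\tag{13}
$$

$$
X_k''=v^{k\pm}+f_x^{k\pm}\big(\bar x^{k\pm}+X_k'\big)\bar\tau_k+f_t^{k\pm}\bar\tau_k^2 .
\tag{14}
$$

*Consequently, $\bar z=(\bar t_0,\bar t_1,-\bar\tau,\bar x)$ is the element of $\mathcal Z$ with $\pi_1\bar z=\bar\zeta$, and*

$$
X_0'=\tilde x_0=\bar x_0,\qquad X_{s+1}'=\tilde x_1,\qquad p'=\tilde p .
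\tag{15}
$$

*Proof.* Differentiating the integral form of the equation $x^j_t=f(t,x^j,u^j)$ once and twice in $\varepsilon$ gives (12).

Let the $j$-th arc end or begin at $\hat\tau_k$, so that $j=k$ or $j=k+1$. In both cases $X_k(\varepsilon)=x^j(\tau_k(\varepsilon),\varepsilon)$, and therefore

$$
\frac{dX_k}{d\varepsilon}=x^j_\varepsilon\big(\tau_k(\varepsilon),\varepsilon\big)+f\big(\tau_k(\varepsilon),X_k(\varepsilon),u^j\big)\bar\tau_k .
$$

At $\varepsilon=0$ this is (13). One more differentiation at $\varepsilon=0$ gives

$$
X_k''=v^{k\pm}+\dot{\bar x}^{k\pm}\bar\tau_k+\big(f_t^{k\pm}\bar\tau_k+f_x^{k\pm}X_k'\big)\bar\tau_k,
$$

which is (14) because $\dot{\bar x}=f_x\bar x$.

For $1\le k\le s$, subtracting the two versions of (13) gives $[\bar x]^k=-[\dot{\hat x}]^k\bar\tau_k$. Thus $\bar z\in\mathcal Z$. For $k=0$ and $k=s+1$, formula (13) and the equality $X_0'=\bar x_0$ give (15). In particular, $\pi_1\bar z=\bar\zeta$. ■

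## 4. Lagrange multipliers

**Proposition 4.1** *The map $\pi_0$ is a bijection of $\Lambda$ onto $\Lambda_0$.*

*Proof.* Let $\mu$ satisfy (2). By (3) and (4), the only pair $(\psi,\psi_0)$ that can complete $\mu$ to an element of $\Lambda$ is given by

$$
\dot\psi=-\psi f_x,\quad \psi(\hat t_1)=l_{x_1},\qquad \psi_0=-\psi\dot{\hat x}\ \text{ on each arc},
\tag{16}
$$

with $\psi$ continuous. This pair satisfies (3), since on each arc

$$
\dot\psi_0=\psi f_x\dot{\hat x}-\psi\big(f_t+f_x\dot{\hat x}\big)=-H_t .
$$

By (12) and (16), the function $\psi\bar x$ is constant on each arc. By (5), its jump at $\hat\tau_k$ is $[\psi_0]^k\bar\tau_k$. By (6), its value at $\hat t_i$ is $\psi(\hat t_i)\tilde x_i+\psi_0(\hat t_i)\bar t_i$. Hence

$$
\psi(\hat t_1)\tilde x_1+\psi_0(\hat t_1)\bar t_1=\psi(\hat t_0)\bar x_0+\psi_0(\hat t_0)\bar t_0+\sum_{k=1}^s[\psi_0]^k\bar\tau_k .
$$

By (15) we have $L_\zeta(\mu,\hat\zeta)\bar\zeta=l_p\tilde p$. Substituting for $l_{x_1}\tilde x_1=\psi(\hat t_1)\tilde x_1$, we find

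$$
\begin{aligned}
L_\zeta(\mu,\hat\zeta)\bar\zeta={}&\big(l_{t_0}+\psi_0(\hat t_0)\big)\bar t_0+\big(l_{t_1}-\psi_0(\hat t_1)\big)\bar t_1\\
&+\big(l_{x_0}+\psi(\hat t_0)\big)\bar x_0+\sum_{k=1}^s[\psi_0]^k\bar\tau_k .
\end{aligned}
\tag{17}
$$

This vanishes for all $\bar\zeta$ if and only if (4) holds and the piecewise $C^1$ function $\psi_0$ has no jumps. That is, $\mu\in\Lambda_0$ if and only if $(\mu,\psi,\psi_0)\in\Lambda$. ■

The switching time part of (17) is the known gradient formula of switching time optimization; see, for example, Aghaee and Hager (2021), Theorem 2.4.

## 5. Critical cones

**Proposition 5.1** *The map $\pi_1$ is a bijection of $\mathcal K$ onto $\mathcal K_0$.*

*Proof.* Let $\bar z\in\mathcal Z$ and $\bar\zeta=\pi_1\bar z$. By (15), $(\Phi\circ p)'(\hat\zeta)\bar\zeta=\Phi'(\hat p)\tilde p$ for $\Phi=J,F_i,K$. So $\bar z\in\mathcal K$ if and only if $\bar\zeta\in\mathcal K_0$, and $\pi_1$ is a bijection of the ambient spaces. ■

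## 6. Equality of the quadratic forms

**Theorem 6.1** *Under the assumptions of Section 2, let $\lambda\in\Lambda$ and $\mu=\pi_0\lambda$. Let $\bar\zeta\in\mathbb R^{2+n+s}$ be arbitrary, and let $\bar z=\pi_1^{-1}\bar\zeta$, so that $\bar\xi=-\bar\tau$ and $\bar x$ is given by (11). Then*

$$
\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle=\Omega(\lambda,\bar z).
\tag{18}
$$

*Proof.* The components $t_0,x_0,t_1$ of $p$ are affine in $\varepsilon$, so $X_0''=0$ and $p''=(0,0,0,X_{s+1}'')$. The chain rule, (15) and the condition $l_{x_1}=\psi(\hat t_1)$ give

$$
\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle=\langle l_{pp}\tilde p,\tilde p\rangle+\psi(\hat t_1)X_{s+1}'' .
\tag{19}
$$

By (12) and the adjoint equation, $\frac{d}{dt}(\psi v)=\langle H_{xx}\bar x,\bar x\rangle$ on each arc. By (14),

$$
\psi(\hat\tau_k)X_k''=(\psi v)^{k\pm}+b^{k\pm},\qquad
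b^{k\pm}:=H_x^{k\pm}\big(\bar x^{k\pm}+X_k'\big)\bar\tau_k+H_t^{k\pm}\bar\tau_k^2 .
$$

Integration over the $j$-th arc therefore yields

$$
\psi(\hat\tau_j)X_j''-\psi(\hat\tau_{j-1})X_{j-1}''
=\int_{\hat\tau_{j-1}}^{\hat\tau_j}\langle H_{xx}\bar x,\bar x\rangle\,dt+b^{j-}-b^{(j-1)+}.
$$

We sum over $j=1,\dots,s+1$. The left-hand side telescopes, and since $X_0''=0$,

$$
\psi(\hat t_1)X_{s+1}''=\int_{\hat t_0}^{\hat t_1}\langle H_{xx}\bar x,\bar x\rangle\,dt
+b^{(s+1)-}-b^{0+}+\sum_{k=1}^s\big(b^{k-}-b^{k+}\big).
\tag{20}
$$

It remains to evaluate the terms $b$.

*Endpoints.* At $\hat t_i$, formulas (6) and (15) give $\bar x+X'=2\tilde x_i-\dot{\hat x}\bar t_i$. Since $H_x=-\dot\psi$ and $H_t=-\dot\psi_0$, comparison with (8) shows that

$$
b^{0+}=-e_0,\qquad b^{(s+1)-}=-e_1 .
\tag{21}
$$

*Switching points.* In $b^{k\pm}$ we insert the expression (13) for $X_k'$ taken from the *opposite* side of $\hat\tau_k$. This gives $\bar x^{k\pm}+X_k'=2\bar x^k_{\rm av}+\dot{\hat x}^{k\mp}\bar\tau_k$. Hence, by (9) and $\bar\xi_k=-\bar\tau_k$,

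$$
\begin{aligned}
b^{k-}-b^{k+}
&=\big(H_x^{k-}\dot{\hat x}^{k+}-H_x^{k+}\dot{\hat x}^{k-}-[H_t]^k\big)\bar\tau_k^2-2[H_x]^k\bar x^k_{\rm av}\bar\tau_k\\
&=D^k(H)\bar\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\bar\xi_k .
\end{aligned}
\tag{22}
$$

Substituting (20)–(22) into (19), we obtain the right-hand side of (7). ■

Together with Propositions 4.1 and 5.1, the theorem gives the equivalence of the second order conditions.

**Corollary 6.1** *Let $M$ be a nonempty subset of $\Lambda$. Then, for $\bar z\in\mathcal K$ and $\bar\zeta=\pi_1\bar z\in\mathcal K_0$,*

$$
\sup_{\lambda\in M}\Omega(\lambda,\bar z)=\sup_{\mu\in\pi_0M}\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle .
$$

*The left-hand side is nonnegative on $\mathcal K$ (positive on $\mathcal K\setminus\{0\}$) if and only if the right-hand side is nonnegative on $\mathcal K_0$ (positive on $\mathcal K_0\setminus\{0\}$).*

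One may take $M=\Lambda$, in which case $\pi_0M=\Lambda_0$. One may also take the multipliers that satisfy the minimum condition of Pontryagin's principle.

**Remark 6.1** Inserting (11) into (18) and comparing coefficients gives every entry of the Hessian in terms of the first order variations $V$ and $y^k$. For example, for $1\le i<k\le s$,

$$
L_{\tau_i\tau_k}=\langle l_{x_1x_1}y^i(\hat t_1),y^k(\hat t_1)\rangle+\int_{\hat t_0}^{\hat t_1}\langle H_{xx}y^i,y^k\rangle\,dt-[H_x]^ky^i(\hat\tau_k),
$$

in agreement with formula (104) of Part 2.

**Remark 6.2** The proofs do not use the linearity of $f$ in $u$ or the shape of $U$, so they apply to any finite sequence of $C^2$ vector fields. Moreover, the proof of Theorem 6.1 uses only (16) and its consequence $\dot\psi_0=-H_t$. Thus (18) holds for every $\mu$, whether or not $L_\zeta(\mu,\hat\zeta)=0$, provided that $\psi$ and $\psi_0$ are defined by (16).
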